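# Towards Computing the Attribution of a Coalition: EXP-Completeness and Exact Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

The coalition attribution of Zheng, Deng and Zhang extends the Shapley value to sets of input variables. It is read off the $\ell_1$-sparsest decomposition of a model into AND and OR interactions. We ask whether it can be computed, like the Shapley value, without finding that decomposition. In general it cannot. For tensor trains, whose Shapley values take polynomial time, deciding the sign of the attribution of two variables is EXP-complete. Approximating the attribution, or any of the three faithfulness metrics, to a fixed small error unconditionally requires exponential time, and exponentially many queries to a black box. This holds for bounded monotone models with a unique sparsest decomposition. However, a decomposition that respects a partition without singletons is always sparsest, and its attributions can be sampled. If every coalition has at least three variables, this decomposition is unique and stable, with sharp constants and no sparsity assumption.

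## 1 Introduction

Attribution methods divide a model's output among its input variables. The Shapley value owes part of its popularity to computation. For a bounded model, it can be estimated from a number of samples independent of the number $n$ of variables. For several model classes, it can be computed exactly in polynomial time.

Zheng et al. (2025) extended the Shapley value to an attribution $\varphi(S)$ of a coalition $S$, and introduced three metrics for whether $S$ acts as a unit. All four quantities use AND-OR interactions, which come from an optimization with $2^n$ parameters. For a single variable this optimization can be skipped, because every feasible solution gives the Shapley value. **Can it also be skipped for a coalition of two variables?**

**First, we show that the optimization can simulate computation.** Its constraint matrix depends only on $n$, but the model outputs alone can make it solve any fractional exact cover problem with four rows per column.

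**Second, we prove that the attribution of a pair is intractable.** We hide an exponentially long computation in a small model and amplify its answer until it moves $\varphi(S)$ by a constant.

**Third, we show that a faithful partition removes the obstruction.** What matters is the size of its smallest coalition. Size two guarantees that the decomposition respecting the partition is optimal. Size three guarantees uniqueness and stability.

**Contributions.** (1) We prove unconditional exponential time and query lower bounds for the coalition attribution and its faithfulness metrics. (2) We prove sharp recovery guarantees for AND-OR interactions under a faithful partition. (3) We derive an estimator for that case whose query cost does not depend on $n$.

## 2 Related works

**Complexity of attributions.** Exact Shapley values are #P-hard for many models and tractable for others (Van den Broeck et al., 2022; Arenas et al., 2023). Barceló et al. (2025) study other power indices, including indices of sets. Marzouk et al. (2025) place Shapley values of tensor trains in $\mathsf{NC}^2$, and Heidari and Rabusseau (2026) use tensor networks for interactions. These indices are explicit linear combinations of model outputs, so polynomial space suffices to approximate them. The $\mathsf{NP}^{\mathsf{PP}}$-complete relevance problem of Wäldchen et al. (2021) also lies in PSPACE. Intractability in these cases is therefore conditional. We know of no earlier EXP-hardness result for an attribution score.

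**Interaction.** Li and Zhang (2023) introduced the $\ell_1$ extraction of AND-OR interactions. Chen et al. (2024) observed that different initializations give different interactions. Classical recovery theorems for two bases bound the number of nonzero coefficients (Donoho and Huo, 2001). We instead verify the recovery condition of Tropp (2004) on an exponentially large support, and then use the standard null space argument (Cohen et al., 2009).

**Reductions.** Linear programs can evaluate circuits (Dobkin et al., 1979), and restricted families of programs can be universal (Průša and Werner, 2015). Succinct descriptions can raise complexity exponentially (Papadimitriou and Yannakakis, 1986), even when they are decision diagrams (Feigenbaum et al., 1998). We use these ideas, together with the communication method of Blais et al. (2012). The new step is to realize them in the fixed AND-OR program, with a bounded model and a constant gap.

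## 3 Algorithms and lower bounds

### 3.1 Preliminaries: AND-OR interactions

Let $N=\{1,\dots,n\}$. A model is a function $v:\{0,1\}^N\to\mathbb R$, where $x_i=0$ means that variable $i$ is masked. We identify sets with their indicator vectors and put

$$A_T=\prod_{i\in T}x_i,\qquad \bar A_T=\prod_{i\in T}(1-x_i),\qquad O_T=1-\bar A_T .$$

The functions $A_T,O_T$ with $T\ne\emptyset$ are called *atoms*. A *decomposition* $I=(a,b)$ is an identity

$$v=v(\emptyset)+\sum_{T\neq\emptyset}(a_TA_T+b_TO_T).$$

Here $a_T$ and $b_T$ are the effects $I_{\rm and}(T)$ and $I_{\rm or}(T)$ of Zheng et al. A decomposition is *sparsest* if it minimizes the loss $\|I\|_1=\sum_T(|a_T|+|b_T|)$.

**Attribution and faithfulness.** For $S\neq\emptyset$, define

$$\varphi_I(S)=\sum_{T\supseteq S}\frac{|S|}{|T|}(a_T+b_T),\qquad \psi_I(S)=\sum_{T\supseteq S}\frac{|S|}{|T|}(|a_T|+|b_T|).$$

For every decomposition, $\varphi_I(\{i\})$ is the Shapley value $\phi(i)$ (Zheng et al., 2025, Theorem 3.2). We drop the subscript for a sparsest decomposition. For $i\in S$ and $u=\varphi(S)/|S|$, the faithfulness metrics are

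$$R(i)=\frac{|u|}{|u|+|\phi(i)-u|},\qquad R'(i)=\frac{\psi(S)}{|S|\,\psi(\{i\})},\qquad Q(S)=\frac{\psi(S)}{\sum_{j\in S}\psi(\{j\})}.$$

**Tensor trains.** A tensor train is a model $v(x)=G_1(x_1)\cdots G_n(x_n)$, given by rational matrices $G_i(0),G_i(1)$ whose product is a scalar. Its Shapley values $\phi(i)=\int_0^1\partial_iv(t,\dots,t)\,dt$ take polynomial time, since the multilinear extension is again a matrix product.

### 3.2 Revisiting the sparsest decomposition

**Definition 3.1.** A *cover system* has rows $\rho$ with demands $d_\rho\ge0$, and distinct columns $e$, each a set of four rows. Every row lies in some column. A *solution* is a vector $z\ge0$ with $\sum_{e\ni\rho}z_e=d_\rho$ for all $\rho$.

A *coding* consists of a variable $r$ and sets $K_\rho\subseteq N\setminus\{r\}$ of odd size. For each column $e$, we require that its four codes are disjoint, and that $U_e=\{r\}\cup\bigcup_{\rho\in e}K_\rho$ contains the code of no other row.

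**Theorem 3.2** (proved in Appendix A). *Suppose a coded cover system has a solution, and all its solutions satisfy $z_e\le c_e$. Let*

$$v=\sum_e c_e\sum_{\substack{T\subseteq U_e\\ |T|\ge3\text{ odd}}}A_T+\sum_\rho d_\rho\Big(\frac{x_r}{4}+\sum_{i\in K_\rho}x_i-A_{K_\rho\cup\{r\}}\Big).\tag{1}$$

*The sparsest decompositions of $v$ are nonnegative and correspond bijectively to the solutions $z$. The correspondence is $b_{U_e}=z_e$, with all other OR effects zero.*

Thus the model can be written down without solving the system, but its sparsest decomposition contains a solution.

### 3.3 Complexity of the attribution of a coalition

**Theorem 3.3** (proved in Appendix B). *For every language $\mathcal L\in\mathsf{EXP}$, there is a polynomial-time map from strings $y$ to tensor trains $v_y$ and pairs $S$ with the following properties. The model is monotone, takes values in $[0,1]$, and has a unique sparsest decomposition. With $\zeta=\mathbf 1[y\in\mathcal L]$, both $i\in S$ satisfy*

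$$\phi(i)=\frac7{100},\qquad \varphi(S)=\frac{24+5\zeta}{700},\qquad Q(S)=R(i)=R'(i)=\frac{24+5\zeta}{98}.$$

The Shapley values of the two variables are the same for both answers, while their coalition attribution decides the language. Uniqueness means that no tie-breaking rule can help.

**Corollary 3.4** (proved in Appendix C). *Consider monotone $[0,1]$-valued models with a unique sparsest decomposition. Suppose an algorithm, given a pair $S$, approximates $\varphi(S)$ within $1/300$, or one of the three metrics within $1/40$. There is an absolute constant $c>0$ such that:*

1. *If the algorithm is deterministic and receives a tensor train, it cannot run in time $2^{cn}$ times a polynomial in the input length.*
2. *If it queries a black box and succeeds with probability at least $2/3$, it needs $2^{cn}$ queries in the worst case, for all large $n$.*

Linear programming gives upper bounds with exponent $O(n)$, so both bounds are tight up to the value of $c$.

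Zheng et al. use the sign of $\varphi(S)$ to decide which Go player a pattern favors. The sign alone is already hard.

**Corollary 3.5** (proved in Appendix C). *Given a tensor train and a pair $S$, deciding whether $\varphi(S)>0$ in every sparsest decomposition is EXP-complete. Hardness holds when $|v|\le1$, the sparsest decomposition is unique, and $\varphi(S)=\pm1/280$.*

### 3.4 Recovering interactions under a faithful partition

**Definition 3.6.** Let $P=\{C_1,\dots,C_k\}$ be a partition of $N$. A set $T$ is *aligned* if it is a union of coalitions of $P$, and *splitting* otherwise. Let

$$\operatorname{split}(I)=\sum_{T\text{ splitting}}(|a_T|+|b_T|).$$

We call $I$ *aligned* if $\operatorname{split}(I)=0$. We call $P$ *faithful* if the model has an aligned decomposition.

This is the situation in which all coalitions are purely faithful in the sense of Zheng et al. The definition does not require the aligned decomposition to be sparsest, and all $2(2^k-1)$ of its effects may be nonzero.

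**Theorem 3.7** (proved in Appendix D). *If every coalition has at least two variables, then every aligned decomposition is sparsest.*

**Theorem 3.8** (proved in Appendix E). *Suppose every coalition has at least three variables. Let $I^*$ be any decomposition of $v$, and put $\varepsilon=\operatorname{split}(I^*)$. Every decomposition $I$ whose loss is within $\delta$ of the minimum satisfies*

$$\operatorname{split}(I)\le5\varepsilon+3\delta,\qquad \|I-I^*\|_1\le10\varepsilon+5\delta .$$

*In particular, an aligned decomposition is the unique sparsest one.*

The optimization is never told the partition, yet it recovers the aligned effects. When the partition is known, the optimization can be skipped.

**Corollary 3.9** (proved in Appendix F). *Let $v$ take values in $[0,1]$, and let $P$ be a given partition without singletons. There is an estimator using $O(4^{|S|}\eta^{-2})$ queries that, with probability at least $2/3$, has the following guarantees.*

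1. *If $I^*$ is aligned, the estimate is within $\eta$ of $\varphi_{I^*}(S)$.*
2. *In the setting of Theorem 3.8, it is within $12\varepsilon+5\delta+\eta$ of $\varphi_I(S)$.*

The partition into singletons is faithful for every model, so Table 1 covers all cases.

*Table 1. Estimating the attribution of a pair to a fixed small error.*

| Smallest coalition of a given faithful partition | Aligned decomposition | Worst-case queries |
|---|---|---|
| 1 | Need not be sparsest | $2^{\Theta(n)}$ |
| 2 | Sparsest, possibly tied | $O(1)$, for the aligned minimizer |
| At least 3 | Uniquely sparsest and stable | $O(1)$ |

## 4 Examples on toy functions

**Three variables are necessary for uniqueness.** Both sides of

$$x_1+x_2=A_{12}+O_{12}$$

have loss $2=v(N)-v(\emptyset)$, so both are sparsest. They give $Q(\{1,2\})=0$ and $Q(\{1,2\})=1$, respectively.

**Additivity.** Adding $t$ times this identity to any one of its four atoms gives loss at least $1+2|t|$. Hence, on two variables, $\varphi(\{1,2\})$ equals $0$ for $x_1$ and $x_2$, and equals $1$ for $A_{12}$ and $O_{12}$. No choice of sparsest decompositions makes $\varphi$ additive on all models.

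The additivity proof of Zheng et al. takes the decomposition of a sum to be the sum of the decompositions. Theorem 3.8 justifies this step for models sharing a faithful partition into coalitions of size at least three.

**The constants 5 and 10 are sharp.** Take the single coalition $\{1,2,3\}$ and

$$v=O_{123}-A_{123}-\tfrac12O_{12}=\tfrac12(O_{13}+O_{23}-A_{12}-A_{13}-A_{23}).$$

Both decompositions have loss $5/2$. Consider the linear functional with value $0$ on constants, $1$ on $x_3$, and $-1$ on all other AND atoms. It has absolute value $1$ on every atom and value $5/2$ on $v$, so both decompositions are sparsest. Their splitting masses are $1/2$ and $5/2$, and their distance is $5$.

## 5 Conclusion

Passing from one variable to two takes the attribution problem for tensor trains from polynomial time to EXP-completeness. A known faithful partition without singletons makes attributions easy to estimate, and coalitions of size at least three make the interactions identifiable and stable. Our lower bounds concern exact minimizers of the loss. We leave open the complexity of attributions that may come from any nearly optimal decomposition.

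## References

- Arenas, M., Barceló, P., Bertossi, L., and Monet, M. On the complexity of SHAP-score-based explanations. *JMLR* 24, 2023.
- Barceló, P., Cominetti, R., and Morgado, M. When is the computation of a feature attribution method tractable? arXiv:2501.02356, 2025.
- Blais, E., Brody, J., and Matulef, K. Property testing lower bounds via communication complexity. *Computational Complexity* 21, 2012.
- Chen, L., Lou, S., Huang, B., and Zhang, Q. Defining and extracting generalizable interaction primitives from DNNs. *ICLR*, 2024.
- Cohen, A., Dahmen, W., and DeVore, R. Compressed sensing and best $k$-term approximation. *J. Amer. Math. Soc.* 22, 2009.
- Dobkin, D., Lipton, R., and Reiss, S. Linear programming is log-space hard for P. *Inform. Process. Lett.* 8, 1979.
- Donoho, D. and Huo, X. Uncertainty principles and ideal atomic decomposition. *IEEE Trans. Inform. Theory* 47, 2001.
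- Feigenbaum, J., Kannan, S., Vardi, M., and Viswanathan, M. Complexity of problems on graphs represented as OBDDs. *STACS*, 1998.
- Hartmanis, J. and Stearns, R. On the computational complexity of algorithms. *Trans. Amer. Math. Soc.* 117, 1965.
- Heidari, F. and Rabusseau, G. TN-SHAP-G: Graph-structured tensor network surrogates for Shapley values and interactions. arXiv:2606.01540, 2026.
- Kalyanasundaram, B. and Schnitger, G. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.* 5, 1992.
- Li, M. and Zhang, Q. Defining and quantifying AND-OR interactions for faithful and concise explanation of DNNs. arXiv:2304.13312, 2023.
- Marzouk, R., Bassan, S., and Katz, G. SHAP meets tensor networks: Provably tractable explanations with parallelism. *NeurIPS*, 2025.
- Papadimitriou, C. and Yannakakis, M. A note on succinct representations of graphs. *Information and Control* 71, 1986.
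- Průša, D. and Werner, T. Universality of the local marginal polytope. *IEEE TPAMI* 37, 2015.
- Tropp, J. Greed is good: Algorithmic results for sparse approximation. *IEEE Trans. Inform. Theory* 50, 2004.
- Van den Broeck, G., Lykov, A., Schleich, M., and Suciu, D. On the tractability of SHAP explanations. *JAIR* 74, 2022.
- Wäldchen, S., Macdonald, J., Hauch, S., and Kutyniok, G. The computational complexity of understanding binary classifier decisions. *JAIR* 70, 2021.
- Zheng, X., Deng, H., and Zhang, Q. Towards attributions of input variables in a coalition. *ICML*, 2025. arXiv:2309.13411.

## A Proof of Theorem 3.2

Every decomposition satisfies

$$\|I\|_1\ge\sum_T(a_T+b_T)=v(N)-v(\emptyset),$$

with equality exactly when it is nonnegative. So if a nonnegative decomposition exists, the sparsest decompositions are exactly the nonnegative ones.

Let $m_T$ be the coefficient of $A_T$ in (1), and put $B(T)=\sum_{U\supseteq T}b_U$. Expanding the OR atoms shows that $(a,b)$ is a decomposition exactly when

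$$a_T=m_T+(-1)^{|T|}B(T)\quad\text{for all }T\ne\emptyset.\tag{2}$$

Definition 3.1 implies that distinct rows have distinct codes and distinct columns have distinct sets $U_e$.

**From a solution to a decomposition.** Set $b_{U_e}=z_e$, set all other $b_U$ to zero, and define $a$ by (2).

- For odd $|T|\ge3$, we get $a_T=\sum_{e:\,U_e\supseteq T}(c_e-z_e)\ge0$.
- We get $a_{\{r\}}=\frac14\sum_\rho d_\rho-\sum_ez_e=0$.
- For $i\ne r$, disjointness of the codes within a column gives $a_{\{i\}}=\sum_{\rho:\,i\in K_\rho}d_\rho-\sum_{e:\,i\in U_e}z_e=0$.
- For $T=K_\rho\cup\{r\}$, we get $a_T=-d_\rho+\sum_{e\ni\rho}z_e=0$.
- For every other set of even size, $a_T=B(T)\ge0$.

**From a decomposition to a solution.** Let $(a,b)$ be nonnegative. For $U\ni r$ with $b_U>0$, let $\kappa(U)$ count the codes contained in $U$.

Suppose $\kappa(U)\ge4$. Then $U\setminus\{r\}$ has four distinct odd subsets, so it has at least three elements. Let $T$ be whichever of $U$ and $U\setminus\{r\}$ has odd size. By (2), $m_T\ge B(T)>0$, so $T\subseteq U_e$ for some $e$. Then $U\subseteq U_e$, and the codes in $U$ are the four codes of $e$. Hence $\kappa(U)=4$ and $U=U_e$.

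Nonnegativity of $a_{K_\rho\cup\{r\}}$ and $a_{\{r\}}$ now gives

$$\sum_\rho d_\rho\le\sum_\rho B(K_\rho\cup\{r\})=\sum_{U\ni r}\kappa(U)b_U\le4B(\{r\})\le\sum_\rho d_\rho .$$

Equality holds throughout. Thus every $U\ni r$ with $b_U>0$ is some $U_e$, and $z_e=b_{U_e}$ is a solution. These effects already contribute $m_{\{i\}}$ to $B(\{i\})$ for every $i$. Since $a_{\{i\}}\ge0$, all other OR effects vanish. ∎

## B Proof of Theorem 3.3

### B.1 From circuits to cover systems

Consider an acyclic Boolean circuit in which each gate $g$ has a capacity $c_g>0$. A gate reads at most two wires and writes one value $f_g$ on at most two wires. Each wire $w$ has one reader, whose capacity we denote by $d_w$. It has one or two writers, whose capacities sum to $d_w$. Two writers of a wire must agree when the circuit is evaluated.

Give each wire the rows $(w,0)$ and $(w,1)$, each of demand $d_w$. Give a gate with $j$ incident wires $4-j$ private rows of demand $c_g$. For every assignment $\sigma$ to the inputs of $g$, create a column with $c_e=c_g$ containing:

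- the row $(w,1-\sigma_w)$ for each input wire;
- the row $(w,f_g(\sigma))$ for each output wire;
- the private rows of $g$.

*The unique solution gives weight $c_g$ to the true input assignment of each gate, and zero to its other assignments.*

This is a solution: if $w$ carries $s$, its writers fill $(w,s)$ and its reader fills $(w,1-s)$.

For uniqueness, proceed in topological order. A gate without inputs has one column, whose weight is fixed by a private row. For any other gate, let an input $w$ carry $s$. By induction, its writers fill $(w,s)$ and contribute nothing to $(w,1-s)$. Thus all columns of the gate with $\sigma_w\ne s$ have weight zero. After applying this to each input, one column remains, and the row $(w,1-s)$ forces its weight to be $c_g$.

### B.2 The computation and the amplifier

Fix a one-tape machine for $\mathcal L$. We may assume that it stays idle after halting, with the answer in a fixed bit of the encoding of cell $0$. Choose $M=2^\ell$ larger than $2+2(|y|+\text{its time bound})$, with $\ell$ polynomial in $|y|$. Run the machine on a cyclic tape of length $M$.

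Build its tableau on the sites $(t,j)\in\{0,\dots,M-1\}^2$. At $t=0$, constant gates write the initial configuration. Each site with $0<t<M-1$ holds a copy of a fixed circuit of fan-in and fan-out at most two. This circuit reads three neighboring cells of the preceding layer and writes three copies of the new cell. At $t=M-1$, gates only read their incoming wires, except for one identity gate that writes $\zeta$ on two wires $w_0,w'_0$. All these gates have capacity $2^{-h}$, with $h$ chosen below.

Next attach an amplifier. For $0\le i<h$, identity gates $g_i,g_i'$ of capacity $2^{i-h}$ read $w_i,w_i'$, respectively. Both write on $w_{i+1}$ and, if $i<h-1$, also on $w'_{i+1}$. A final gate of capacity $1$ reads $w_h$ and has no outputs. The conditions of B.1 hold. The amplifier, including the final gate, has total capacity less than $3$.

### B.3 The coding and the range

Give each row in an amplifier column a fresh variable as its code.

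Every other row is specified by a site and a type from a fixed finite list. For a wire, use the site of its reader and include the bit $0$ or $1$ in the type. By subdividing tableau wires with identity gates, we may assume that the rows of a column have different types.

Give each type its own register, consisting of a marker variable and two variables for each of the $2\ell$ bits of a site. The code of a row contains its marker and, for each site bit, the variable representing that bit's value. It has odd size $2\ell+1$. A column has at most one code in each register, so after adding $r$ we obtain a coding.

Let $v$ be the model (1). By Theorem 3.2, it has a unique sparsest decomposition, which is nonnegative. Hence $v$ is monotone. We have $v(\emptyset)=0$, and substituting $d_\rho=\sum_{e\ni\rho}z_e$ in (1) gives

$$v(N)=\sum_e\Big[c_e\big(2^{|U_e|-1}-|U_e|\big)+z_e\big(|U_e|-4\big)\Big].$$

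An amplifier gate has two columns with $|U_e|=5$, so it contributes $23c_g$. The amplifier therefore contributes less than $69$.

There are $O(4^\ell)$ tableau columns, each with $|U_e|\le8\ell+5$. Choose $h=10\ell+O(1)$ so that the sum of $2^{|U_e|-1}$ over these columns is at most $2^h$. They then contribute at most $1$. Consequently $v_y=v/70$ takes values in $[0,1]$ and has $n=O(\ell)$ variables.

### B.4 The model is a small tensor train

Order the registers bit by bit, first for $t$ and then for $j$, starting with the least significant bit. Thus the $O(1)$ variables belonging to one bit position are consecutive.

Apart from $O(|y|+\ell)$ exceptions, the sets $U_e$ and $K_\rho\cup\{r\}$ fall into $O(1)$ families of constant capacity or demand. Within a family, the row types are fixed and the site ranges over a rectangle. The sites of the rows in a column differ by fixed offsets in $\{-1,0,1\}^2$, with the second coordinate taken modulo $M$.

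A deterministic layered automaton of constant width recognizes the indicator vectors of each family. It only stores the bits at the current position, the carries for the offsets, and the comparisons with the rectangle's endpoints. Treat each exception as a further family with one member.

Let $\Gamma_i^0,\Gamma_i^1$ be the transition matrices for a family $\mathcal U$. For any $f:\{0,1\}\to\mathbb Q$, the function

$$\sum_{U\in\mathcal U}\prod_{i\in U}f(x_i)$$

is a tensor train with matrices $\Gamma_i^0+f(x_i)\Gamma_i^1$, multiplied at the ends by the start and acceptance vectors. Moreover,

$$\sum_{\substack{T\subseteq U\\|T|\ge3\text{ odd}}}A_T=\frac12\prod_{i\in U}(1+x_i)-\frac12\prod_{i\in U}(1-x_i)-\sum_{i\in U}x_i .$$

Taking $f(x)=1+x$, $1-x$ and $x$ therefore produces all of (1) except a linear function. The coefficients of that function follow by counting, in each automaton, the accepted sets containing a given variable. A linear function is a tensor train, and sums of tensor trains use block diagonal matrices. So $v_y$ is constructed in polynomial time.

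### B.5 Reading the answer

Let $S$ consist of the variables coding $(w_h,0)$ and one private row of the final gate. Exactly one set $U_e$ contains $S$. It has five elements and belongs to the final gate with input $1$, so $c_e=1$ and $z_e=\zeta$.

By Appendix A, for $S\subseteq T\subseteq U_e$ we have $a_T=\zeta$ if $|T|$ is even, and $a_T=1-\zeta$ if $|T|$ is odd. Also $b_{U_e}=\zeta$. No other interaction contains $S$. Before normalization,

$$\varphi(S)=\zeta+3\cdot\tfrac23(1-\zeta)+3\cdot\tfrac24\zeta+\tfrac25=\frac{24+5\zeta}{10}.$$

Each $i\in S$ codes a row of demand $1$ lying in columns of total capacity $2$, all with five variables. The AND decomposition (1) gives

$$\phi(i)=2\left(\tfrac63+\tfrac15\right)+1-\tfrac12=\frac{49}{10}.$$

All effects in the sparsest decomposition are nonnegative, so each of the three metrics equals $\varphi(S)/(2\phi(i))=(24+5\zeta)/98$. Dividing the model by $70$ completes the proof. ∎

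## C Proof of Corollary 3.4 & Corollary 3.5

The errors $1/300$ and $1/40$ are less than half the gaps in Theorem 3.3. Hence the approximations determine $\zeta$.

**Time.** By the time hierarchy theorem (Hartmanis and Stearns, 1965), some language is decidable in time $2^{O(k)}$ but not $O(2^k)$ on inputs of length $k$. For this language, Appendix B gives $n\le Ck$ for a constant $C$, and a tensor train of size polynomial in $k$. An algorithm as in part 1 with $c\le1/(2C)$ would decide it too quickly.

**Queries.** Deciding whether two subsets of $\{1,\dots,k\}$, held by Alice and Bob, are disjoint requires $\Omega(k)$ bits of randomized communication (Kalyanasundaram and Schnitger, 1992). Apply B.2 and B.3 to a polynomial-time machine for disjointness. Then $\ell$, $h$ and $n$ are $O(\log k)$.

Only the columns of the constant gates depend on the input. Therefore

$$v_y=v_0+\frac{2^{-h}}{70}(f_{\rm Alice}+f_{\rm Bob}),$$

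where both players know $v_0$ and each knows their own summand. By the choice of $h$, these summands take integer values in $[0,2^h]$. The players can thus simulate a query with $O(\log k)$ bits, so $\Omega(k/\log k)=2^{\Omega(n)}$ queries are necessary. Theorem 3.2 allows unused variables, so padding gives all large $n$. ∎

**Sign.** The problem is in EXP: one linear program finds the minimum loss, and a second minimizes $\varphi_I(S)$ subject to that loss.

For hardness, add a set $W$ of three new variables and put $v'=v_y-\lambda A_{S\cup W}$, where $\lambda=53/560$. Define linear functionals $\mu,\nu$ on functions of $W$ by the first two rows below. The last two rows follow by expansion.

| Size of $D\subseteq W$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\mu(A_D)$ | 1 | 1/2 | 1/6 | 0 |
| $\nu(A_D)$ | 0 | 0 | 1/3 | 1 |
| $\mu(\bar A_D)$ | 1 | 1/2 | 1/6 | 0 |
| $\nu(\bar A_D)$ | 0 | 0 | 1/3 | 0 |

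Write $\mathrm{ev}_X$ for evaluation at $X$, and let $\Lambda=(\mathrm{ev}_N-\mathrm{ev}_\emptyset)\otimes\mu-\mathrm{ev}_N\otimes\nu$. This functional kills constants. For $T\subseteq N$ and $D\subseteq W$,

$$\Lambda(A_{T\cup D})=\mathbf 1[T\ne\emptyset]\,\mu(A_D)-\nu(A_D),$$

$$\Lambda(O_{T\cup D})=\mathbf 1[T\ne\emptyset]\,\mu(\bar A_D)+\mathbf 1[T=\emptyset]\,\nu(\bar A_D).$$

So $\Lambda$ equals $1$ on atoms inside $N$ and $-1$ on AND atoms containing $W$. It has absolute value at most $1/2$ on all other atoms.

Every decomposition of $v'$ therefore has loss at least $\Lambda(v')=v_y(N)+\lambda$. This is attained by appending $-\lambda A_{S\cup W}$ to the sparsest decomposition of $v_y$.

Equality permits only nonnegative effects inside $N$ and nonpositive AND effects containing $W$. Masking $W$ shows that the former decompose $v_y$, so they are unique. The latter are then unique by linear independence of the AND atoms. Finally, $|v'|\le1$ and

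$$\varphi(S)=\frac{24+5\zeta}{700}-\frac{2\lambda}5=\frac{2\zeta-1}{280}.\qquad∎$$

## D Proof of Theorem 3.7

We construct a linear map $\Pi$ from models to aligned coefficient vectors. It will kill constants, send each aligned atom to its own unit vector, and send every atom to a vector of $\ell_1$ norm at most $1$. Then, for an aligned decomposition $I^*$ and any other decomposition $I$ of $v$,

$$\|I^*\|_1=\|\Pi v\|_1\le\|I\|_1 .$$

Cut each coalition into two nonempty parts, and identify the variables within each part. This sends atoms to atoms and aligned atoms bijectively to aligned atoms. So we may assume that all coalitions are pairs.

The map $\Pi$ first averages over swaps within each pair. Put $X_j=A_{C_j}$ and $Y_j=\bar A_{C_j}$. The products $X_FY_G=\prod_{j\in F}X_j\prod_{j\in G}Y_j$, for disjoint $F,G\subseteq\{1,\dots,k\}$, form a basis of the averaged functions.

Write $C_J=\bigcup_{j\in J}C_j$. Let $e_J$ be the unit vector of $A_{C_J}$, and let $\bar e_J$ be minus the unit vector of $O_{C_J}$. Define

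$$\Pi(1)=0,\qquad \Pi(X_FY_G)=\frac{|F|\,e_{F\cup G}+|G|\,\bar e_{F\cup G}}{|F|+|G|}\quad(F\cup G\neq\emptyset).$$

This acts as required on aligned atoms.

Consider an AND atom containing the pairs indexed by $F$, and one variable from each pair indexed by $H$. Its average is

$$X_F\prod_{j\in H}\frac{1+X_j-Y_j}2=2^{-|H|}\sum_{D\subseteq H}X_F\prod_{j\in D}(X_j-Y_j).$$

A summand with $|D|\ge2$ has image zero, because

$$\sum_{G\subseteq D}(-1)^{|G|}=\sum_{G\subseteq D}(-1)^{|G|}|G|=0 .$$

A summand with $|D|=1$ has image $(e_{F\cup D}-\bar e_{F\cup D})/(|F|+1)$. The summand with $D=\emptyset$ has image $e_F$, or zero if $F=\emptyset$.

The image of the atom therefore has norm at most $2|H|/2^{|H|}\le1$ if $F=\emptyset$, and at most $(1+|H|)/2^{|H|}\le1$ otherwise. Exchanging $X$ and $Y$ gives the same bound for OR atoms. ∎

## E Proof of Theorem 3.8

### E.1 Functionals on one coalition

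Let $|C|=m\ge3$. Let $E_t$ evaluate the multilinear extension at $(t,\dots,t)$, and let $\mu$ average over all subsets of $C$ other than $\emptyset$ and $C$. Define

$$\alpha=\begin{cases}2^{-m}(E_2-E_0),&m\text{ even},\\ 2^{-m}(E_2+E_0-2\mu),&m\text{ odd}.\end{cases}$$

Let $\beta$ be $\alpha$ composed with the substitution $x\mapsto\mathbf 1-x$. Then $\alpha(1)=\beta(1)=0$ and $\mu(1)=1$. For $D\subseteq C$ of size $d\ge1$, put

$$p_d=\alpha(A_D)=\beta(\bar A_D),\qquad q_d=\alpha(\bar A_D)=\beta(A_D),$$

$$g_d=\mu(A_D)=\mu(\bar A_D)=\frac{2^{m-d}-1}{2^m-2}.$$

Since $E_t(A_D)=t^d$ and $E_t(\bar A_D)=(1-t)^d$, we have $(p_m,q_m,g_m)=(1,0,0)$ and

$$0\le p_d\le2^{d-m},\qquad |q_d|\le2^{1-m},\qquad g_d\le2^{-d},\qquad g_1=\tfrac12 .$$

For $1\le d<m$, we claim that

$$p_d+|q_d|\le\tfrac23,\qquad \max(p_d,|q_d|)+g_d\le\tfrac58,\tag{3}$$

$$p_d+|q_d|+2g_d\le1\quad\text{if }d\ge2.\tag{4}$$

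For $m=3$, the triples $(p_d,q_d,g_d)$ are $(\frac18,-\frac18,\frac12)$ and $(\frac{11}{24},\frac5{24},\frac16)$, which satisfy the claims.

For $m\ge4$, we have $p_d\le\frac12$ and $|q_d|\le\frac18$. Convexity in $d$ gives $2^{d-m}+2^{-d}\le\frac58$, and also $2^{d-m}+2^{1-d}\le\frac34$ when $d\ge2$. These bounds imply (3) and (4).

### E.2 A null space inequality

For nonempty $J\subseteq\{1,\dots,k\}$, set $C_J=\bigcup_{j\in J}C_j$ and

$$\Lambda_J=\bigotimes_{j\in J}\alpha_j\otimes\bigotimes_{j\notin J}\mu_j,\qquad \Lambda'_J=-\bigotimes_{j\in J}\beta_j\otimes\bigotimes_{j\notin J}\mu_j .$$

Both kill constants. The functional $\Lambda_J$ equals $1$ on $A_{C_J}$ and $0$ on all other aligned atoms. The same holds for $\Lambda'_J$ and $O_{C_J}$.

Let $f$ be $A_T$ or $O_T$, with $T$ splitting. Expanding the products gives

$$\theta:=\sum_{J\ne\emptyset}\big(|\Lambda_Jf|+|\Lambda'_Jf|\big)=\prod(p+g)+\prod(|q|+g)-2\prod g .$$

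The products run over the coalitions met by $T$, with the numbers for $C_j$ taken at $d=|T\cap C_j|$. We show that $\theta\le2/3$.

If $T$ contains a whole coalition, the last two products vanish. It also meets some coalition partially, so $\theta\le5/8$ by (3). Otherwise $T$ meets $s\ge1$ coalitions, all partially, and there are three cases.

- If $s=1$, then $\theta=p+|q|\le2/3$.
- If $s\ge2$ and some intersection has size at least two, apply (4) to that coalition and (3) to the others. This gives $\theta\le5/8$.
- If $s\ge2$ and all intersections have size one, then $\theta\le2((5/8)^s-2^{-s})$. This bound is $9/32$ for $s=2$ and less than $1/2$ for $s\ge3$.

Now let $\Delta$ be the difference of two decompositions of the same model, with aligned part $\Delta_{\rm al}$ and splitting part $\Delta_{\rm sp}$. It represents the zero function. Applying each $\Lambda_J$ and $\Lambda'_J$ expresses each aligned coefficient through the splitting ones. Summing absolute values gives

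$$\|\Delta_{\rm al}\|_1\le\tfrac23\|\Delta_{\rm sp}\|_1.\tag{5}$$

### E.3 Stability

Put $\Delta=I-I^*$ and $\sigma=\operatorname{split}(I)$, so that $\|\Delta_{\rm sp}\|_1\le\sigma+\varepsilon$. From $\|I\|_1\le\|I^*\|_1+\delta$ and (5),

$$\sigma\le\varepsilon+\delta+\|\Delta_{\rm al}\|_1\le\varepsilon+\delta+\tfrac23(\sigma+\varepsilon).$$

Hence $\sigma\le5\varepsilon+3\delta$, and $\|\Delta\|_1\le\frac53(\sigma+\varepsilon)\le10\varepsilon+5\delta$. ∎

## F Proof of Corollary 3.9

Number the coalitions so that $C_1,\dots,C_s$ are those meeting $S$. Then $s\le|S|$. Let $V$ be their union, and choose $\emptyset\ne D_j\subsetneq C_j$. With $E_t$ acting on the variables outside $V$, define

$$\Psi=|S|\int_0^1t^{|V|-1}\Big[\bigotimes_{j\le s}(\mathrm{ev}_{C_j}-\mathrm{ev}_{D_j})\otimes E_t-\bigotimes_{j\le s}(\mathrm{ev}_{\emptyset}-\mathrm{ev}_{D_j})\otimes E_{1-t}\Big]dt .$$

The bracket kills constants and all atoms disjoint from some $C_j$ with $j\le s$. On $A_T$ or $O_T$ with $T\supseteq V$, it equals $t^{|T|-|V|}$. An aligned set contains $S$ exactly when it contains $V$. So on aligned atoms, $\Psi$ equals the weight $\mathbf 1[T\supseteq S]\,|S|/|T|$ in the definition of $\varphi$.

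On any $A_T$ or $\bar A_T$, all factors in the bracket have absolute value at most $1$. At most one of the two factors belonging to $C_1$ is nonzero. Hence $|\Psi|\le|S|/|V|\le1$ on every atom, and every decomposition $I^*$ satisfies

$$|\Psi(v)-\varphi_{I^*}(S)|\le2\operatorname{split}(I^*).$$

For $t\in[0,1]$, $E_t$ is expectation over independent masks. Thus $\Psi$ is a signed combination of $2^{s+1}$ explicit probability distributions, each with weight of absolute value $|S|/|V|\le1$. Choosing one of them uniformly and querying one sampled mask gives an unbiased estimator of $\Psi(v)$ bounded by $2^{s+1}$. By Chebyshev's inequality, $O(4^s\eta^{-2})$ queries give error at most $\eta$ with probability at least $2/3$.

This proves part 1. Part 2 follows from Theorem 3.8, because $|\varphi_I(S)-\varphi_{I^*}(S)|\le\|I-I^*\|_1$. ∎
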